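# The Query Complexity of Spectral Sparsification for $\ell_p$ Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

A metric on $n$ points can be read as a complete graph weighted by distances. Quanrud showed that $O(n\log(n)/\epsilon^2)$ distance queries suffice to build a $(1\pm\epsilon)$-spectral approximation of this graph. We ask how far this number can be reduced, both in general and when the metric is promised to lie in $\ell_p$, in unrestricted dimension and with unknown coordinates.

For large $n$ and small $\epsilon$, we obtain the following bounds, each capped at $n^2$ and tight up to factors depending only on $p$. General metrics need $\Theta(n\log(n)/\epsilon^2)$ queries, so Quanrud's algorithm is optimal. For $2<p<\infty$ and $\epsilon\le(\log n)^{-2/(p-2)}$, the answer is $\Theta\big(n(\log(n)/\epsilon^2)^{p/(p+2)}\big)$. For $1\le p\le 2$ and $\epsilon\ge\log^3(n)/n$, it is $\Theta\big(n\sqrt{\log(1/\epsilon)}/\epsilon\big)$. The lower bounds hold for adaptive randomized algorithms that only have to estimate the degrees. The upper bounds count queries, not running time.

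## 1 Introduction

When distances are expensive to evaluate, the main cost of working with a metric is the number of distances that one looks at. A spectral sparsifier lets this cost be paid once, after which degrees, cuts and Laplacian eigenvalues can all be approximated with no further access to the metric. This work is about how many distances that requires, and how the number depends on the geometry.

### 1.1 General metrics

In the model of Indyk [13], an algorithm accesses a metric $d$ on a set $V$ of $n$ points through an oracle that returns exact distances. Chechik, Cohen, and Kaplan [8] estimated all the degrees $\deg(u)=\sum_v d(u,v)$ to within a $(1\pm\epsilon)$-factor using $O(n\log(n)/\epsilon^2)$ queries. Quanrud [20] obtained an entire spectral sparsifier with the same number of queries, by bounding the effective resistances of a metric.

On the other side, Esfandiari and Mitzenmacher [11] proved an $\Omega(n)$ lower bound for estimating the sum of distances. Bhattacharjee et al. [6] showed that spectrally approximating a binary matrix takes $\Omega(n/\epsilon^2)$ queries when $\epsilon=\Omega(\log(n)/\sqrt n)$. Their bound transfers to metrics with distances in $\{1,2\}$.

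### 1.2 $\ell_p$ metrics

An **$\ell_p$ metric** is a finite metric that embeds isometrically in $\ell_p$. Every finite metric is an $\ell_\infty$ metric. A metric has **negative type** if its square root is Euclidean. This includes all $\ell_p$ metrics with $1\le p\le2$ [21].

The promise of an $\ell_p$ embedding does not make sparsifiers smaller. The uniform metric lies in every $\ell_p$, and its sparsifiers have $\Omega(n/\epsilon^2)$ edges once $\epsilon\sqrt n$ is large (see [6]). Hence no algorithm that reweights the edges it has queried can profit much from the promise. A general algorithm, however, may infer distances that it has not seen.

### 1.3 Results

Let $Q_p(n,\epsilon)$ be the least number of adaptive queries with which a randomized algorithm, given any $n$-point $\ell_p$ metric, outputs a $(1\pm\epsilon)$-spectral approximation with probability at least $2/3$. Throughout, $p$ is fixed, $n$ is larger than a constant, and $\epsilon$ is smaller than a constant. These constants, and all hidden ones, depend only on $p$.

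**Theorem 1.1.**

$$
Q_p(n,\epsilon)=
\begin{cases}
\Theta\big(\min\{n^2,\ n\log(n)/\epsilon^2\}\big) & \text{if } p=\infty,\\[3pt]
\Theta\big(\min\{n^2,\ n(\log(n)/\epsilon^2)^{p/(p+2)}\}\big) & \text{if } 2<p<\infty \text{ and } \epsilon\le(\log n)^{-2/(p-2)},\\[3pt]
\Theta\big(n\sqrt{\log(1/\epsilon)}/\epsilon\big) & \text{if } 1\le p\le2 \text{ and } \epsilon\ge\log^3(n)/n.
\end{cases}
$$

Thus the exponent of $1/\epsilon$ equals $1$ up to $p=2$, and then rises as $2p/(p+2)$ towards its value in [20]. The upper bound for $p=\infty$ is Quanrud's. The rest follows from the four theorems below. Outside the stated ranges of $\epsilon$, they leave a gap of $O(\log n)$ for $p>2$ and $O(\log^2 n)$ for $p\le2$.

#### 1.3.1 Lower bounds

A spectral approximation preserves every degree, so it is enough to prove that degrees are hard to estimate.

**Theorem 1.2.** *Let $2<p\le\infty$. Estimating all degrees of an $\ell_p$ metric to within a $(1\pm\epsilon)$-factor, with probability $2/3$, requires*

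$$\Omega\Big(n\cdot\min\big\{n,\ \epsilon^{-p},\ (\log(n)/\epsilon^2)^{p/(p+2)}\big\}\Big)$$

*queries. For $p=\infty$, omit the middle term and read $p/(p+2)$ as $1$.*

**Theorem 1.3.** *For Euclidean metrics, the same task requires $\Omega\big(n\cdot\min\{n,\sqrt{\log(1/\epsilon)}/\epsilon\}\big)$ queries.*

Finite Euclidean metrics are $\ell_p$ metrics for every $p$ (see [4]), so Theorem 1.3 applies to all $p$.

#### 1.3.2 Matching algorithms

**Theorem 1.4.** *Let $2<p<\infty$. With probability $2/3$, one can find a $(1\pm\epsilon)$-spectral approximation of an $\ell_p$ metric, with $O(n/\epsilon^2)$ edges, using $O\big(n(\log(n)/\epsilon^2)^{p/(p+2)}+n\log(n)/\epsilon\big)$ queries.*

**Theorem 1.5.** *For metrics of negative type, $O(nk+k^2\log^2n)$ queries suffice for the same task, where $k=\lceil\sqrt{\log(1/\epsilon)}/\epsilon\rceil$.*

Behind Theorem 1.4 is a rigidity property of $\ell_p$. After $O(k)$ random queries per point, *every* $\ell_p$ metric consistent with the answers has normalized root-mean-square error $O(k^{-1/p})$. We take any such metric and sample its errors, which gains a further factor of $\sqrt{\log(n)/k}$. Setting the product equal to $\epsilon$ gives the bound. We do not give an efficient way to find the consistent metric.

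### 1.4 Applications

Theorem 1.1 also holds for cut sparsification and for estimating all degrees, since both tasks lie between the ones in our lower and upper bounds. In particular, the all-degrees bound of [8] is optimal for general metrics whenever it is below $n^2$. Also, any symmetric kernel with values in $\{1,2\}$ satisfies the smoothness condition of [20, Condition 4.1] with $\beta=t=1$. Our instance for $p=\infty$ therefore shows that sparsifying a black-box smooth kernel takes $\Omega(\min\{n^2,n\log(n)/\epsilon^2\})$ evaluations.

### 1.5 Additional related work

For positive semidefinite matrices with bounded entries, Nyström sampling achieves spectral error $\epsilon n$ with $O(n\log(1/\epsilon)/\epsilon)$ queries [19, 6]. This is the starting point for Theorem 1.5, although it does not by itself give the individual row sums to the accuracy that a Laplacian needs. Low-rank approximation of distance matrices in Frobenius norm is studied in [14, 3].

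Sampling the error of an approximation is a classical Monte Carlo technique; see [17]. Random landmarks were used to estimate most distances in [15]. Our lower bound for $p>2$ adapts the observation of David, Karthik, and Laekhanukit [10] that $\ell_p$ contains two large sets whose internal distances exceed the distances between them. Other borrowed tools are credited where they appear.

### 1.6 Organization

Section 2 has preliminaries, and Section 3 proves the lower bounds. Sections 4 and 5 prove Theorems 1.4 and 1.5. The last three sections are independent of each other.

## 2 Preliminaries

For symmetric weights $w$, the **Laplacian** $L_w$ is given by $\langle x,L_wx\rangle=\sum_{\{u,v\}}w(u,v)(x_u-x_v)^2$. Nonnegative weights $w$ form a **$(1\pm\epsilon)$-spectral approximation** of $d$ if $(1-\epsilon)L_d\preceq L_w\preceq(1+\epsilon)L_d$. Logarithms are natural. We use the following results.

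* **Linear-size sparsifiers [5].** Every weighted graph has a $(1\pm\epsilon)$-spectral approximation with $O(n/\epsilon^2)$ edges.
* **Row selection [9].** If $\|A\|\le1$ and $\|A\|_F^2\le k$, where $k\ge1$, then some nonnegative diagonal matrix $D$ with $O(k)$ nonzero entries has $\|A^TDA-A^TA\|\le1/2$.
* **Signings [18].** The edges of a bipartite graph of maximum degree $\Delta$ can be signed so that the signed biadjacency matrix has norm at most $2\sqrt\Delta$.
* **Matrix Bernstein [22].** If $X_i$ are independent, centered, symmetric $n\times n$ matrices with $\|X_i\|\le b$ and $\|\sum_i\mathrm E X_i^2\|\le\sigma^2$, then $\mathrm P[\|\sum_i X_i\|\ge t]\le 2n\exp(-t^2/(2\sigma^2+2bt/3))$.
* **Matrix Chernoff [22].** The average of $m$ independent positive semidefinite $n\times n$ matrices, each with mean $I$ and norm at most $b$, is $\succeq I/2$ except with probability $ne^{-m/8b}$.

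Both of our algorithms begin by choosing a uniformly random **pivot** $o\in V$ and querying all of its distances. We rescale so that $\deg(o)=n$, and put

$$\rho_u=1+d(o,u),\qquad P=\mathrm{diag}(\rho).$$

Then $\sum_u\rho_u=2n$, and the average distance is at most $2$.

The next lemma reduces our task to an additive one. It rests on the constant spectral gap of a metric, which is known [7, 16]. We include a short proof.

**Lemma 2.1.** *With probability $.99$ over $o$, the following holds. From any symmetric $M$ with $\|P^{-1/2}(M-L_d)P^{-1/2}\|\le\epsilon n$, one can obtain, without queries, a $(1\pm O(\epsilon))$-spectral approximation of $d$ with $O(n/\epsilon^2)$ edges.*

*Proof.* Let $a_u=\deg(u)/n$, and let $\bar a$ be the average of the $a_u$. With probability $.99$ we have $a_o\le100\bar a$. The triangle inequality gives $\bar a\le2a_u$ and $d(o,u)\le a_o+a_u$. Since $a_o=1$, we get $\rho_u\le 2a_o+a_u\le401a_u$.

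Fix $x\perp\mathbf 1$, and let $T(u,v)=d(u,v)(x_u-x_v)^2$. For any $u,v,w$,

$$d(u,w)(x_u-x_v)^2\le2T(u,v)+2T(u,w)+4T(v,w).$$

This is clear if $d(u,v)\ge d(u,w)/2$. Otherwise $d(v,w)\ge d(u,w)/2$, and we use $(x_u-x_v)^2\le2(x_u-x_w)^2+2(x_v-x_w)^2$. Summing over ordered triples gives $n^2\sum_ua_ux_u^2\le16n\langle x,L_dx\rangle$. Hence $n\langle x,Px\rangle=O(\langle x,L_dx\rangle)$.

Let $J$ be the projection onto $\mathbf 1^\perp$. For a known $\epsilon'=O(\epsilon)$, the system $(1-\epsilon')L_w\preceq JMJ\preceq(1+\epsilon')L_w$, $w\ge0$, has the solution $w=d$. Take any solution and sparsify it by [5]. ∎

## 3 Lower bounds

The two lower bounds share a layout. Let $N\le n/2$ be even. The point set consists of $N$ **groups** $B_1,\dots,B_N$, each of size $g=\lfloor n/2N\rfloor\ge n/4N$, and $m\ge n/2$ further points $a_1,\dots,a_m$. A random $m\times N$ matrix $X$ with independent rows is hidden in the metric. The distance from $a_i$ to a point of $B_j$ depends only on $X_{ij}$, and no other distance depends on $X$. A query therefore reads at most one entry of $X$.

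We show that $mN/4$ reads are not enough. By averaging, we may assume the algorithm is deterministic. When it stops, at least $m/2$ rows are **light**, meaning that at most $N/2$ of their entries were read. Conditioning on the transcript only fixes the entries that were read, so the rows remain independent.

### 3.1 The case $p>2$

A point of $\ell_p$ of unit norm can store $N$ signs in coordinates of size $N^{-1/p}$. The difficulty is that the exact distance between two such points reveals how many of their signs agree. The following lemma cancels this leak.

**Lemma 3.1.** *Let $2<p\le\infty$. The layout can be realized by $\ell_p$ metrics of diameter $O(1)$, for all $X\in\{\pm1\}^{m\times N}$, so that the distance for $X_{ij}=-1$ exceeds the distance for $X_{ij}=1$ by $\gamma=\Omega(N^{-1/p})$.*

*Proof.* For $p=\infty$, put $a_i$ at distance $(3-X_{ij})/2$ from $B_j$, and let all other distances be $1$.

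For finite $p$, let $\theta=N^{-1/p}$ and $\lambda^p=2^p/(2^{p-1}-2)$. We use three blocks of coordinates. Unspecified entries are zero.

1. For each $j\in[N]$ there is a coordinate where $a_i$ has value $\theta X_{ij}$ and the points of $B_j$ have value $1$.
2. For each $(j,s,\xi)\in[N]\times\{\pm1\}\times\{\pm1\}^m$ there is a coordinate where $a_i$ has value $\lambda(N2^m)^{-1/p}\xi_i$ if $X_{ij}=s$.
3. Each point of each group has a private coordinate with value $1$.

Consider the contribution of an index $j$ to $\|a_i-a_{i'}\|_p^p$, for $i\ne i'$. It is $2^{p-1}\lambda^p/N$ if $X_{ij}=X_{i'j}$, and $(2^p+2\lambda^p)/N$ otherwise. These are equal by the choice of $\lambda$. Distances between points of the groups do not involve $X$ either. Finally, for $b\in B_j$,

$$\|a_i-b\|_p^p=K+(1-\theta X_{ij})^p,\qquad\text{where } K=\lambda^p+2-1/N.$$

The function $s\mapsto(K+s^p)^{1/p}$ is increasing for $s\ge0$, with derivative at least $1/(K+1)$ for $s\ge1$. Thus $\gamma\ge\theta/(K+1)$. ∎

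*Proof of Theorem 1.2.* Let $X$ be uniformly random, and let $S_i=\sum_jX_{ij}$. The degree of $a_i$ is $O(n)$, and equals a known number minus $g\gamma S_i/2$. A successful algorithm therefore estimates every $S_i$ with error at most $C\epsilon N^{1+1/p}$, for a constant $C$. Let $h=\min\{N/2,\lfloor\log(m)/5\rfloor\}$.

*Claim 1. A sum of at least $N/2$ independent uniform signs is at least $\sqrt{hN}/4$ with probability at least $m^{-1/2}$.*

Split the signs into $h$ blocks, each of size at least $N/4h$. By the Paley–Zygmund inequality and symmetry, a block of size $\ell$ has sum at least $\sqrt\ell/2$ with probability at least $3/32$. All blocks do so with probability at least $(3/32)^h\ge m^{-1/2}$.

Now condition on the transcript. By Claim 1 and symmetry, the estimate for each light row errs by at least $\sqrt{hN}/4$ with probability at least $m^{-1/2}$, independently of the other rows. So the success probability is at most $e^{-\sqrt m/2}$ whenever

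$$C\epsilon N^{1+1/p}<\sqrt{hN}/4.$$

This holds when $N$ is the largest even integer below $c\min\{n,\epsilon^{-p},(\log(n)/\epsilon^2)^{p/(p+2)}\}$, for a small constant $c>0$. ∎

### 3.2 Euclidean metrics

The cancellation in Lemma 3.1 is unavailable at $p=2$. Instead we make $X$ so sparse that its rows are orthogonal.

*Proof of Theorem 1.3.* Let $N$ be the largest even integer below $\min\{n/2,\ c\sqrt{\log(1/\epsilon)}/\epsilon\}$, for a small constant $c$. We may assume that $N$ is large. Put $t=\lfloor\log(N)/7\rfloor$ and $\eta=N^{1/3}/m$. Each row of $X$ is **active** with probability $\eta$, and is then the indicator of a uniformly random $t$-subset of $[N]$. The other rows are zero.

Take orthonormal vectors $e_1,\dots,e_N$ and $f_v$, $v\in V$. Place $b\in B_j$ at $e_j+f_b$. Place $a_i$ at $t^{-1/2}\sum_jX_{ij}e_j$ if its row is active, and at $f_{a_i}$ otherwise. If the active rows have disjoint supports, then

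$$d(a_i,a_{i'})=\sqrt2\quad(i\neq i'),\qquad d(a_i,b)=\sqrt{3-2X_{ij}/\sqrt t}\quad(b\in B_j).$$

We answer such queries by these formulas in all cases, and stop the algorithm at its budget. The supports overlap with probability at most $m^2\eta^2t^2/N=o(1)$, where $o(1)$ refers to $N\to\infty$.

All inactive points $a_i$ have the same known degree, which is at most $2n$. An active point has degree smaller by at least $g\sqrt{t/3}\ge n\sqrt t/7N$. Since $\sqrt{\log N}/N$ is decreasing, a small enough $c$ ensures $\sqrt t/N>28\epsilon$. A correct algorithm therefore identifies the set of active rows with probability at least $2/3-o(1)$.

Consider a light row in which only zeros were read. A random $t$-subset avoids the positions read with probability $\pi\ge3^{-t}\ge N^{-1/6}$. Given the transcript, the row is active with probability

$$\frac{\eta\pi}{1-\eta+\eta\pi}\in\big[\eta N^{-1/6},\,1/2\big].$$

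So it is misclassified with probability at least $\eta N^{-1/6}$. Except with probability $4\eta$, at most $m/4$ rows are active, and then at least $m/4$ light rows show only zeros. The active rows are thus identified with probability at most $4\eta+\exp(-N^{1/6}/4)=o(1)$, a contradiction. ∎

## 4 Sparsifying $\ell_p$ metrics for $2<p<\infty$

### 4.1 Algorithm

Let $k$ be the least power of two that is at least $(\log(n)/\epsilon^2)^{p/(p+2)}+\log(n)/\epsilon$. The algorithm is given in Figure 1.

> `interpolate-and-correct`$(d,\epsilon)$
>
> 1. Draw independent uniform **landmarks** $z_1,\dots,z_k\in V$, and query all of their distances.
> 2. Query $nk$ independent uniform pairs from $V\times V$.
> 3. Let $d'$ be any $\ell_p$ metric consistent with all answers so far, including those for the pivot. Write $\mathrm{err}(u,v)=\dfrac{d(u,v)-d'(u,v)}{\min\{\rho_u,\rho_v\}}$.
> 4. For each $u$, average $\mathrm{err}(u,v)^2$ over $k$ independent uniform points $v$. Let $Y_u$ be twice this average, plus $64\log(n)/k$.
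> 5. Query each edge $e=\{u,v\}$ independently with probability $\pi_e=\min\Big\{1,\ \dfrac{\log n}{n}\Big(\dfrac{Y_u+Y_v}{\epsilon^2}+\dfrac1\epsilon\Big)\Big\}$.
> 6. Set $w(e)=d'(e)+(d(e)-d'(e))/\pi_e$ for these edges, and $w(e)=d'(e)$ for the others. Apply Lemma 2.1 to $M=L_w$.

*Figure 1: A query-efficient sparsifier for $\ell_p$ metrics.*

Both $d(u,v)$ and $d'(u,v)$ lie between $|d(o,u)-d(o,v)|$ and $d(o,u)+d(o,v)$. Hence $|\mathrm{err}(u,v)|\le2$ always.

### 4.2 Analysis

The main step is the following lemma, proven in Section 4.3.

**Lemma 4.1.** *For every pivot, and however $d'$ is chosen, $\mathrm E\big[\sum_{u,v}\mathrm{err}(u,v)^2\big]=O(n^2k^{-2/p})$.*

*Proof of Theorem 1.4, assuming Lemma 4.1.* Steps 1–4 make $O(nk)$ queries. The expected number in step 5 is at most

$$\frac{\log n}{\epsilon^2}\sum_u\mathrm E[Y_u]+\frac{n\log n}\epsilon\overset{(a)}{\le}O\Big(\frac{n\log n}{\epsilon^2}\Big(k^{-2/p}+\frac{\log n}k\Big)\Big)+\frac{n\log n}\epsilon\overset{(b)}{=}O(nk),$$

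by (a) Lemma 4.1 and (b) the choice of $k$. We abort if this bound is exceeded by a factor of $100$.

Let $y_u=\frac1n\sum_v\mathrm{err}(u,v)^2$. If $y_u\le64\log(n)/k$, then $Y_u\ge y_u$ trivially. Otherwise the Chernoff bound gives $\mathrm P[Y_u<y_u]\le e^{-ky_u/32}\le n^{-2}$. So we may fix an outcome of steps 1–4 with $Y_u\ge y_u$ for all $u$.

Write $P^{-1/2}(L_w-L_d)P^{-1/2}=\sum_eX_e$, with one independent centered term for each edge. Terms with $\pi_e=1$ vanish. Any other term, for $e=\{u,v\}$, is supported on the coordinates $u$ and $v$, and

$$\|X_e\|=|w(e)-d(e)|\Big(\frac1{\rho_u}+\frac1{\rho_v}\Big)\le\frac{2|\mathrm{err}(e)|}{\pi_e}\le\frac{4\epsilon n}{\log n},\qquad \mathrm E\|X_e\|^2\le\frac{4\,\mathrm{err}(e)^2}{\pi_e}.$$

Thus $\sum_e\mathrm EX_e^2$ is dominated by a diagonal matrix whose $u$th entry is

$$\sum_v4\,\mathrm{err}(u,v)^2\cdot\frac{\epsilon^2n}{Y_u\log n}\le\frac{4\epsilon^2n^2}{\log n}.$$

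By the matrix Bernstein inequality, $\|\sum_eX_e\|\le8\epsilon n$ except with probability $2/n$. The theorem follows from Lemma 2.1 after rescaling $\epsilon$. ∎

### 4.3 Rigidity of $\ell_p$ metrics

We prove Lemma 4.1 from two lemmas whose proofs are deferred to Sections 4.3.1 and 4.3.2. The first says that the edge lengths of a dense graph in $\ell_p$ cannot be moved up and down freely.

**Lemma 4.2.** *Every bipartite graph with $m$ edges and at most $D$ vertices has a signing $\sigma$ with the following property. Let $R\ge R'>0$. For all vectors $x_u$ on the left with $\|x_u\|_p\le R$, and $y_v$ on the right with $\|y_v\|_p\le R'$,*

$$\Big|\sum_{\text{edges }uv}\sigma_{uv}\big(\|x_u-y_v\|_p^p-\|x_u\|_p^p-\|y_v\|_p^p\big)\Big|=O\big(R^{p-1}R'\,m^{1-1/p}D^{1/p}\big).$$

The second turns such a restriction into a guarantee for random samples. A class $\mathcal H$ of functions $\Omega\to\{0,1,*\}$ **shatters** $T\subseteq\Omega$ if every function $T\to\{0,1\}$ is a restriction of a member of $\mathcal H$.

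**Lemma 4.3.** *Let $\Omega$ be finite. Suppose $\mathcal H$ contains the zero function and shatters no set of size more than $\nu>0$. Sample $m$ independent uniform points of $\Omega$, and let $\eta^*$ be the maximum of $|h^{-1}(1)|/|\Omega|$ over all $h\in\mathcal H$ that are $0$ on the sample. Then $\mathrm E[\eta^*]=O_\alpha((\nu/m)^\alpha)$ for each fixed $\alpha\in(0,1)$.*

Lemma 4.2 concerns $p$th powers, so it says little about distances much smaller than $R$. Our plan is to divide the pairs into pieces, each of which can be viewed from nearby origins.

*Proof of Lemma 4.1.* Fix the landmarks for now. Call the pivot and the landmarks **anchors**, and let $\mathcal D$ be the set of $\ell_p$ metrics that agree with $d$ on all pairs containing an anchor. The **measure** of $F\subseteq V\times V$ is $|F|/n^2$.

For $R\ge R'$, we call $F$ an **$(r,R,R')$-piece** if each $e=(u,v)\in F$ has $d(e)>r/2$ and can be assigned an anchor $z(e)$ so that

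* $d(z(e),u)\le R$ and $d(z(e),v)\le R'$, and
* at most $3n$ distinct pairs of the form $(z(e),\text{ endpoint of }e)$ occur.

Let $\kappa=(p-2)/(p+2)$.

*Claim 1. Let $F$ be an $(r,R,R')$-piece of measure $\gamma$, and let $s=(R/r)^{p-1}R'$. In expectation over step 2,*

$$\frac1{n^2}\sum_{e\in F}(d(e)-d'(e))^2=O\big(s^2\gamma^\kappa k^{-2/p}\big).$$

Fix $\tau>0$ and $\zeta\in\{\pm1\}$. To each $\tilde d\in\mathcal D$, associate the function $h$ on $V\times V$ given by

$$h(e)=\begin{cases}0&\text{if }e\notin F\text{ or }\tilde d(e)=d(e),\\ 1&\text{if }e\in F\text{ and }\zeta(\tilde d(e)-d(e))\ge\tau s,\\ *&\text{otherwise.}\end{cases}$$

Suppose these functions shatter $T$. Then $T\subseteq F$. Represent each $e=(u,v)\in T$ as an edge from a left vertex $(z(e),u)$ to a right vertex $(z(e),v)$. This bipartite graph has at most $6n$ vertices. Let $\sigma$ be its signing from Lemma 4.2. Choose $d_1\in\mathcal D$ whose function is $1$ on the positive edges and $0$ on the negative edges, and choose $d_2\in\mathcal D$ with the opposite pattern. Then

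$$|T|\,\tau s\,(r/2)^{p-1}\overset{(a)}{\le}\zeta\sum_{e\in T}\sigma_e\big(d_1(e)^p-d_2(e)^p\big)\overset{(b)}{\le}O\big(R^{p-1}R'\,|T|^{1-1/p}n^{1/p}\big).$$

For (a), on each edge one of $d_1,d_2$ equals $d$ and the other deviates by at least $\tau s$ in direction $\zeta$, and $|x^p-y^p|\ge|x-y|\,y^{p-1}$ for $x,y\ge0$. For (b), embed $d_i$ in $\ell_p$, give the vertex $(z,u)$ the vector from $z$ to $u$, and apply Lemma 4.2. That vector has norm $d(z,u)$ for both values of $i$, so the norm terms cancel in the difference. We conclude that $|T|=O(n\tau^{-p})$.

The function associated with $d'$ is $0$ on the $nk$ pairs of step 2. Apply Lemma 4.3 for both signs $\zeta$, with $\alpha=(p+2)/(2p)$. The set of $e\in F$ with $|d(e)-d'(e)|\ge\tau s$ has expected measure at most $\min\{\gamma,O((\tau k^{1/p})^{-(p+2)/2})\}$. Integrating against $2s^2\tau\,d\tau$ proves Claim 1.

It remains to choose the pieces. By symmetry we consider only pairs $(u,v)$ with $u\ne v$ and $\rho_u\ge\rho_v$, so that the denominator of $\mathrm{err}(u,v)$ is $\rho_v$. The **scale** of the pair is the number $r\in2^{\mathbb Z}$ with $r/2<d(u,v)\le r$. By Markov's inequality, the pairs of scale $r$ have measure at most $4/r$. Call the pair **long** if $d(u,v)\ge\rho_v$, and **short** otherwise. We bound the contribution of each kind to $n^{-2}\,\mathrm E\sum\mathrm{err}^2$.

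*Long pairs.* Here $r\ge1$ and $d(o,u)\le2r$. Group these pairs by $r$ and by the power of two $R'\in[1,r]$ with $R'/2<\rho_v\le R'$. Each group is an $(r,2r,R')$-piece with the single anchor $o$, and has $s=O(\rho_v)$. By Claim 1, the total contribution is

$$\sum_{r=1,2,4,\dots}(1+\log_2r)\cdot O(r^{-\kappa}k^{-2/p})=O(k^{-2/p}).$$

*Short pairs.* Here $\rho_v\ge\max\{1,r/2\}$. The **index** of $(u,v)$ is the least $i$ with $d(u,z_i)\le d(u,v)$, or $\infty$ if there is none. For a uniformly random $v$, the points $v,z_1,\dots,z_t$ are exchangeable. So for $t\le k$, the pairs of index greater than $t$ have expected measure at most $1/(t+1)$. In particular, pairs of infinite index contribute at most $4/k$.

For $t=2^b\le k$ with $b\ge0$, let $F_{r,b}$ be the set of short pairs of scale $r$ with index in $(t/2,t]$. Its expected measure is $O(\min\{2^{-b},1/r\})$.

*Claim 2. $F_{r,b}$ is an $(r,R,R)$-piece for $R=(b+2)r$.*

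We grow balls, as in [2]. Start with $W=V$. In round $i=1,\dots,t$, let $W_j$ be the set of points of $W$ within distance $jr$ of $z_i$. Some $j\in\{1,\dots,b+1\}$ satisfies $|W_{j+1}|\le2|W_j|+n/t$, since otherwise $|W_{b+2}|>n$. For this $j$, put $U_i=W_{j+1}$ and delete $W_j$ from $W$. The deleted sets are disjoint, so $\sum_i|U_i|\le3n$.

If $(u,v)\in F_{r,b}$, then $u$ is within distance $r$ of one of $z_1,\dots,z_t$, so it is eventually deleted. In the first round $i$ that deletes $u$ or $v$, both belong to $U_i$. Assigning the anchor $z_i$ to the pair proves Claim 2.

For this piece, $s/\rho_v\le(b+2)^p\min\{r,2\}$. Apply Claim 1, and then Jensen's inequality over the landmarks. Since $\min\{2^{-b},1/r\}\le 2^{-b/2}r^{-1/2}$, the pieces contribute at most

$$O(k^{-2/p})\sum_{b\ge0}(b+2)^{2p}\,2^{-\kappa b/2}\sum_{r\in2^{\mathbb Z}}\min\{r,2\}^2\,r^{-\kappa/2}.$$

Both sums converge because $0<\kappa<1$. ∎

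#### 4.3.1 Signed sums of distances

*Proof of Lemma 4.2.* After discarding isolated vertices, we may assume $D\le2m$. Let $\Delta=\lceil2m/D\rceil\le4m/D$. Split each vertex into as few copies of degree at most $\Delta$ as possible, all carrying the same vector. There are now at most $2D$ vertices. Let $\sigma$ be the signing from [18]. The sum of the signs between any $a$ left vertices and any $b$ right vertices has absolute value at most

$$\Phi(a,b)=\min\big\{\Delta a,\ \Delta b,\ 2\sqrt{\Delta ab}\big\}.$$

For real $x$ and $y$ we have, with oriented integrals,

$$|x-y|^p-|x|^p-|y|^p=-p(p-1)\int_0^x\!\!\int_0^y|s-t|^{p-2}\,dt\,ds.\tag{1}$$

Fix a coordinate $c$. Let $a(s)$ count the left vertices $u$ for which $Rs$ lies between $0$ and $x_{uc}$. Let $b(t)$ count the right vertices $v$ for which $R't$ lies between $0$ and $y_{vc}$. Put

$$A_c=\int_{\mathbb R}|s|^{p-1}a(s)\,ds=\frac1p\sum_u\Big|\frac{x_{uc}}R\Big|^p,\qquad B_c=\int_{\mathbb R}|t|^{p-1}b(t)\,dt=\frac1p\sum_v\Big|\frac{y_{vc}}{R'}\Big|^p.$$

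Then $\sum_c(A_c+B_c)\le D$. By (1) and $|Rs-R't|\le2R\max\{|s|,|t|\}$, coordinate $c$ contributes at most

$$O(R^{p-1}R')\iint\max\{|s|,|t|\}^{p-2}\,\Phi(a(s),b(t))\,dt\,ds$$

in absolute value. The regions $|t|\le|s|$ and $|s|\le|t|$ are symmetric. In the first, substitute $t=\theta s$ to get

$$\int_{-1}^1\!\int_{\mathbb R}|s|^{p-1}\Phi(a(s),b(\theta s))\,ds\,d\theta\overset{(a)}{\le}(A_c+B_c)\int_{-1}^1\min\big\{\Delta,\sqrt\Delta\,|\theta|^{-p/2}\big\}\,d\theta\overset{(b)}{=}O\big((A_c+B_c)\Delta^{1-1/p}\big).$$

For (a), the inner integral is at most $\Delta A_c$, and by Cauchy–Schwarz it is also at most $2\sqrt{\Delta A_cB_c|\theta|^{-p}}$. For (b), split the integral at $|\theta|=\Delta^{-1/p}$ and use $p>2$. Summing over $c$ gives $O(R^{p-1}R'D\Delta^{1-1/p})$, as required. ∎

#### 4.3.2 Random samples for partial functions

We combine the halving argument of Alon, Hanneke, Holzman, and Moran [1] with the double sampling argument for $\epsilon$-nets [12].

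*Proof of Lemma 4.3.* If $\nu<1$, then no member of $\mathcal H$ takes the value $1$. If $\nu\ge m$, the bound is trivial. So we may assume that $\nu$ is an integer in $[1,m]$. Let $q=2em/\nu$.

*Claim 1. For any sequence of $2m$ points, there is a list of $\exp(O(\nu\log^2q))$ binary strings such that each $h\in\mathcal H$ agrees with some string at every position where $h\ne*$.*

For $\mathcal G\subseteq\mathcal H$, let $s(\mathcal G)$ count the sets of positions that $\mathcal G$ shatters. Then $s(\mathcal H)\le q^\nu$. If $\mathcal G_0$ and $\mathcal G_1$ are the subclasses with value $0$ and $1$ at position $i$, then $s(\mathcal G)\ge s(\mathcal G_0)+s(\mathcal G_1)$. Indeed, neither subclass shatters a set containing $i$, and if both shatter $T$, then $\mathcal G$ shatters $T$ and $T\cup\{i\}$.

Given $h$, start with $\mathcal G=\mathcal H$ and scan the positions. At each one, predict the bit $y$ that maximizes $s(\mathcal G_y)$, preferring $0$ in a tie. If $h$ has value $1-y$, write $1-y$ and replace $\mathcal G$ by $\mathcal G_{1-y}$. Otherwise write $y$. Each replacement at least halves $s(\mathcal G)$, and $h$ stays in $\mathcal G$. So there are at most $b=\nu\log_2q$ replacements, and their positions determine the string. There are at most $\sum_{i\le b}\binom{2m}i\le q^b$ possibilities, which proves Claim 1.

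Let $\eta\ge8/m$, and suppose $h$ witnesses $\eta^*\ge\eta$. By Chebyshev's inequality, with probability at least $1/2$, a second independent sample of size $m$ has at least $\eta m/2$ points where $h=1$. Now fix both samples, and swap their $i$th points with probability $1/2$, independently for each $i$. This preserves their joint distribution. A fixed string with at least $\eta m/2$ ones has all of them in the second sample with probability at most $2^{-\eta m/2}$. By Claim 1,

$$\mathrm P[\eta^*\ge\eta]\le2\exp(O(\nu\log^2q))\,2^{-\eta m/2}.$$

Integrating gives $\mathrm E[\eta^*]=O((\nu/m)\log^2q)=O_\alpha((\nu/m)^\alpha)$. ∎

## 5 Sparsifying metrics of negative type

Let $k=\lceil\sqrt{\log(1/\epsilon)}/\epsilon\rceil$. Write $d(u,v)=\|\phi_u-\phi_v\|^2$, where $\phi_u\in\mathbb R^n$ and $\phi_o=0$. Define

$$\psi_u=\frac{\phi_u}{\sqrt{\rho_u}},\qquad\Gamma=\frac1n\sum_u\psi_u\psi_u^T,\qquad\mu=\frac1n\sum_u\phi_u.$$

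Then $\|\psi_u\|\le1$, and

$$d(u,v)=d(o,u)+d(o,v)-2\sqrt{\rho_u\rho_v}\,\langle\psi_u,\psi_v\rangle,\qquad\deg(u)=n\rho_u-2n\sqrt{\rho_u}\,\langle\psi_u,\mu\rangle.\tag{2}$$

In particular, one query reveals $\langle\psi_u,\psi_v\rangle$. We approximate the distance matrix and the degrees separately. Call $S\subseteq V$ **good** if $\langle y,\Gamma y\rangle\le3\|y\|^2/k$ for all $y$ orthogonal to $\{\psi_s:s\in S\}$.

**Lemma 5.1.** *With probability $.99$, one can find a good set of size $O(k)$ using $O(k^2\log^2n)$ queries.*

**Lemma 5.2.** *Given a good set of size $O(k)$, with probability $.97$, one can estimate every $\langle\psi_u,\mu\rangle$ to within $4\epsilon$ using $O(nk)$ queries.*

*Proof of Theorem 1.5, assuming the lemmas.* Find a good set $S$ and query all of its distances. This determines the inner products between the projections of the $\psi_u$ onto the span of $\{\psi_s:s\in S\}$. The matrix $L_d$ is the diagonal degree matrix minus the distance matrix. Form $M$ in the same way, substituting into (2) the projected inner products and the estimates from Lemma 5.2.

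After conjugating by $P^{-1/2}$, the error in the distance matrix is twice the Gram matrix of the components of the $\psi_u$ orthogonal to that span. Since $S$ is good, its norm is at most $6n/k\le6\epsilon n$. The error in the degree matrix has norm at most $8\epsilon n$. Apply Lemma 2.1 and rescale $\epsilon$. ∎

### 5.1 Choosing the landmarks

*Proof of Lemma 5.1.* Sample $m=O(k\log n)$ independent uniform points $u$, and let $\hat\Gamma$ be the average of their matrices $\psi_u\psi_u^T$. The matrices

$$(\Gamma+I/k)^{-1/2}(\psi_u\psi_u^T+I/k)(\Gamma+I/k)^{-1/2}$$

have mean $I$ and norm at most $k+1$. By the matrix Chernoff inequality, $\Gamma\preceq2\hat\Gamma+I/k$ with probability $.99$.

Query all pairs in the sample, which determines its vectors up to rotation. Let $A$ have the rows $m^{-1/2}\psi_u^T(\hat\Gamma+I/k)^{-1/2}$. Then $\|A\|\le1$ and $\|A\|_F^2\le k$. Row selection [9] gives a set $S$ of $O(k)$ points and a combination $\Gamma'$ of the matrices $\psi_s\psi_s^T$, $s\in S$, with $\hat\Gamma-\Gamma'\preceq(\hat\Gamma+I/k)/2$. Hence $\Gamma\preceq4\Gamma'+3I/k$, and $S$ is good. ∎

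### 5.2 Estimating the degrees

A union bound over all $n$ degrees would put $\log n$ where we want $\log(1/\epsilon)$. To avoid it, we predict each degree from the landmarks and only test the prediction. A point that is predicted badly becomes a new landmark, and this can happen only $O(1/\epsilon)$ times.

*Proof of Lemma 5.2.* Let $Z=2\psi_v/\sqrt{\rho_v}$, where $v$ is drawn with probability $\rho_v/(2n)$. Then $\mathrm EZ=\mu$ and $\mathrm EZZ^T=2\Gamma$. For $y$ orthogonal to $\{\psi_s:s\in S\}$ with $\|y\|\le1$, we therefore have

$$\langle y,\mu\rangle^2\le\mathrm E\langle y,Z\rangle^2\le6/k.\tag{3}$$

Let $\hat\mu$ be the average of $\lceil800/\epsilon^2\rceil$ independent copies of $Z$. Since $\mathrm E\|Z\|^2\le2$, we have $\|\hat\mu-\mu\|\le\epsilon/2$ with probability $.99$. Assume this holds, and run the procedure in Figure 2.

> `predict-and-test`$(d,S,\epsilon)$
>
> 1. Set $T=S$, and query all distances from $T$.
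> 2. For each $u\in V$ in turn, let $y$ be the component of $\psi_u$ orthogonal to $\{\psi_t:t\in T\}$.
>    * A. From fresh copies of $Z$, compute a median-of-means estimate $\zeta$ of $\langle y,\mu\rangle$ whose error exceeds $\epsilon$ with probability at most $\epsilon^2$.
>    * B. If $|\zeta|\le3\epsilon$, output $\langle\psi_u-y,\mu\rangle$.
>    * C. Otherwise **flag** $u$ and output $\langle\psi_u,\hat\mu\rangle$. If also $|\langle y,\hat\mu\rangle|\ge3\epsilon/2$, add $u$ to $T$ and query all of its distances.

*Figure 2: Estimating every $\langle\psi_u,\mu\rangle$ in one pass.*

The vector $\psi_u-y$ is a known combination of the $\psi_t$, $t\in T$. Its inner products with every $\psi_v$, and hence with $\mu$ and $\hat\mu$, are therefore known without new queries. By (3), the test in step A takes $O((1+1/(k\epsilon^2))\log(1/\epsilon))=O(k)$ queries. Call the test **accurate** if its error is at most $\epsilon$.

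*Claim 1. At most $6/\epsilon$ points are added to $T$.*

By (3), the component of $\mu$ orthogonal to $\{\psi_t:t\in T\}$ initially has squared norm at most $6/k\le6\epsilon$. An added point has $|\langle y,\mu\rangle|\ge\epsilon$ and $\|y\|\le1$, so it lowers this quantity by at least $\epsilon^2$.

*Claim 2. The expected number of queries is $O(nk)$.*

Step 1, the tests and the added points cost $O(nk)$ in total. A flagged point with an accurate test has $|\langle y,\mu\rangle|>2\epsilon$, and so is added. Thus at most $\epsilon^2n$ points in expectation are flagged but not added, and each costs $O(1/\epsilon^2)$ queries.

*Claim 3. With probability $.99$, every output has error at most $4\epsilon$.*

Call $u$ **critical** if $|\langle y,\mu\rangle|>4\epsilon$ at its turn. Only a critical point that is not flagged can have error above $4\epsilon$. Whether a point is critical is determined before its test is drawn. So the tests of the first $\lfloor6/\epsilon\rfloor+1$ critical points, or of all of them if there are fewer, are accurate except with probability $(6/\epsilon+1)\epsilon^2\le.01$. In that case each of these points is flagged and added. By Claim 1, there are no further critical points.

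Aborting when the bound of Claim 2 is exceeded by a factor of $100$ completes the proof. ∎
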